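\documentclass[11pt,a4paper,fleqn]{article}

\usepackage{amsthm,amsmath,amssymb,enumerate,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\I}{\mathbb I}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Monotone scores and sharp $\Phi$-entropy bounds\\ for univariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric Stein operators give upper and lower bounds on the variance of $h(X)$ which are attained when $h$ is an affine function of a monotone score. We extend these bounds in two ways at once. The variance is replaced by $\E[\Phi(h(X))]-\Phi(\E[h(X)])$ for any convex $C^2$ function $\Phi$, and the affine functions of the score are replaced by any regular two-parameter family, linear or not, which contains the constants and has an increasing score. The law of $X$ has a positive density on an interval of reals or of integers. The bounds are explicit, involve only $h$ and its first derivative (or difference), and apply to integrable functions that are at each point tangent to some member of the family. If $\Phi$ is strictly convex and the entropy is finite, equality holds exactly on the family. For a continuous density and a family of finite entropy, no other smooth nonnegative first-order integrand gives an upper bound attained on the family. In particular, every regular model with an increasing score satisfies a modified logarithmic Sobolev inequality which is attained by all of its likelihood ratios. The one-dimensional inequalities of Chernoff, Gross, Bobkov and Wu are instances of the same formula.
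\end{abstract}

\noindent\emph{AMS 2020 subject classifications}: Primary 60E15; Secondary 26D10, 62E10

\noindent\emph{Keywords}: Chernoff inequality; Cram\'er--Rao inequality; logarithmic Sobolev inequality; monotone likelihood ratio; $\Phi$-entropy; Stein's method.

\section{Introduction}\label{sec:intro}

Let $X$ be a random variable whose density $g$ is positive on an interval $(a,b)$, and suppose that we wish to control the fluctuations of $h(X)$ through the local behaviour of the function $h$. For a standard Gaussian $X$, the inequalities of Chernoff \cite{C81} and Cacoullos \cite{C82} place $\Var[h(X)]$ between $(\E[h'(X)])^2$ and $\E[h'(X)^2]$. Ley and Swan \cite[Theorem~3.1]{LS} obtained a version for parametric models. If $g=g(\cdot;\theta_0)$ has an increasing score $\varphi=\partial_\theta\log g(\cdot;\theta)|_{\theta=\theta_0}$, then integrating their Stein operator produces the weight $w(x)=g(x)^{-1}\int_x^b\varphi g$, and
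\begin{equation}\label{eq:LS}
\frac{(\E[w(X)h'(X)])^2}{\E[\varphi(X)^2]}\le\Var[h(X)]\le\E\left[\frac{w(X)}{\varphi'(X)}h'(X)^2\right].
\end{equation}
Both bounds are attained on the two-parameter family $h=m+\theta\varphi$. Closely related results are due to Klaassen \cite{K85} and to Chen and Wang \cite{CW97}. The theory now includes a common treatment of continuous and discrete laws \cite{ERS20}, iterated weights \cite{GS23}, expansions of every order \cite{P88,HK95,ERS19} and strengthened bounds for Pearson laws \cite{AP14}. These refinements compare the variance with quadratic forms in $h$, so their cases of equality form vector spaces.

Some laws satisfy sharp inequalities of a nonlinear kind. For a convex function $\Phi$ define the \emph{$\Phi$-entropy}
\[
\Ent_\Phi[h(X)]=\E[\Phi(h(X))]-\Phi(\E[h(X)]).
\]
This is the variance for $\Phi(y)=y^2$ and the usual entropy, written $\Ent$, for $\Phi(y)=y\log y$. For the Gaussian law, Gross's logarithmic Sobolev inequality \cite{G75} is attained by the exponentials \cite{Ca91}, and Bobkov's isoperimetric inequality \cite{B97} by the normal distribution function composed with affine maps. Ivanisvili and Volberg \cite{IV} derive these and further Gaussian inequalities from a single differential inequality. Wu's inequality for the Poisson law \cite{W00} is attained by the exponentials (see \cite{ALS}). Gentil's inequality for strictly log-concave laws \cite{Ge08}, which builds on \cite{BL00}, is attained by the likelihood ratios of translates. The results known to us for other targets either give constants that are not sharp \cite{BR08,S19}, or assume a curvature condition modelled on the Gaussian or the Poisson law \cite{Ch04,J17,CW26}.

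\begin{remark}\label{rem:naive}
The weight in \eqref{eq:LS} cannot simply be inserted in Gross's inequality. Suppose that $X$ has exponential moments near the origin, variance $\sigma^2$ and third cumulant $k_3\ne0$. Take $\varphi(x)=x-\E[X]$, so that $w$ is the Stein kernel $\tau_0$ of $X$. For $u(x)=\theta x-\log\E[e^{\theta X}]$ we have
\begin{align*}
\Ent[e^{u(X)}]&=\tfrac12\sigma^2\theta^2+\tfrac13k_3\theta^3+O(\theta^4),\\
\tfrac12\E[\tau_0(X)u'(X)^2e^{u(X)}]&=\tfrac12\sigma^2\theta^2+\tfrac14k_3\theta^3+O(\theta^4).
\end{align*}
The first quantity is the larger one when $\theta$ is small and has the sign of $k_3$.
\end{remark}

In this paper we show that, in dimension one, the law, the function $\Phi$ and the family of extremal functions can all be prescribed. We start (Section~\ref{sec:families}) from a family $f(\cdot;m,\theta)$ indexed by its mean $m$ and by a parameter of interest $\theta$. The family must contain the constants, be regular, and have an increasing score, in the sense of Definition~\ref{def:family}. For each convex $C^2$ function $\Phi$ we then build (Section~\ref{sec:bounds}) explicit first-order expressions $\Lambda_\theta h$ such that
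\begin{equation}\label{eq:introbound}
\sup_\theta\E[\Lambda_\theta h(X)]\le\Ent_\Phi[h(X)]\le\E\Big[\max_\theta\Lambda_\theta h(X)\Big],
\end{equation}
with equality on the whole family. Here $h$ is integrable and at each point tangent to some member of the family, and the supremum runs over those $\theta$ for which the defining integral converges absolutely. The result holds for continuous and for integer-valued $X$. In the continuous case we also prove, under continuity and integrability assumptions, that the integrand of the upper bound is determined by its cases of equality.

For $\Phi(y)=y^2$ and $f=m+\theta\varphi$, with $\varphi$ of class $C^1$ and $\varphi'>0$, \eqref{eq:introbound} is \eqref{eq:LS}. Other choices give the one-dimensional inequalities of Gross, Bobkov and Wu, and give inequalities which to our knowledge are new. For example, suppose that $\E[e^{tX}]<\infty$ for $t$ in an open interval $\Theta\ni0$, and let $\tau_t$ be the Stein kernel of the density proportional to $e^{tx}g(x)$. Then, with no convexity assumption on $g$,
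\begin{equation}\label{eq:introLSI}
\Ent[e^{u(X)}]\le\E\left[e^{u(X)}\int_0^{u'(X)}(u'(X)-t)\,\tau_t(X)\,dt\right]
\end{equation}
for all $u$ of class $C^1$ such that $u'$ takes its values in $\Theta$ and $\E[e^{u(X)}]<\infty$. Equality holds whenever such a $u$ is affine. Thus the failure in Remark~\ref{rem:naive} is repaired by using the Stein kernels of the whole model. Examples and comparisons follow the statements, and the proofs are collected in Section~\ref{sec:proofs}.

\begin{remark}
The proof of the upper bound combines classical devices. We decompose $\Phi$ into the functions $(y-c)_+$, as is customary for $f$-divergences \cite{LV06}. We then slide a graph until it touches a level and measure the contact set by the area formula, as in the Alexandrov--Bakelman--Pucci method \cite{Cab08}. The idea of deriving a sharp inequality from its family of extremals was used for the Gaussian law in \cite{AC79,BI}, and recovering an integrand from its extremals is the inverse problem of the calculus of variations.
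\end{remark}

\section{Monotone families and their Stein weights}\label{sec:families}

Throughout, $X$ has a density $g$ which is positive on a set $S$ and zero elsewhere. In the \emph{continuous case}, $S=(a,b)$ with $-\infty\le a<b\le\infty$, the dominating measure is Lebesgue measure, and a prime denotes $\partial_x$. In the \emph{discrete case}, $S$ is a set of at least two consecutive integers, the dominating measure is counting measure, and $D^+h(x)=h(x+1)-h(x)$. We put $S^\circ=S$ in the first case and $S^\circ=\{x\in S:x+1\in S\}$ in the second. We fix open intervals $J$ and $\Theta$ and a point $\theta_0\in\Theta$.

\begin{definition}\label{def:family}
A map $f:S\times J\times\Theta\to J$ is a \emph{monotone family} for $g$ if the following four conditions hold.
\begin{enumerate}[(i)]
\item The map $f$ is $C^1$ in $(m,\theta)$, and for each compact $K\subset J\times\Theta$
\[
\E\Big[\sup_{(m,\theta)\in K}\big(|\partial_mf(X;m,\theta)|+|\partial_\theta f(X;m,\theta)|\big)\Big]<\infty.
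\]
In the continuous case, $f$, $f'$ and their first partial derivatives in $m$ and $\theta$ exist and are continuous in $(x,m,\theta)$.
\item $f(x;m,\theta_0)=m$ and $\E[f(X;m,\theta)]=m$ for all $x,m,\theta$.
\item $\partial_mf>0$, and $m\mapsto f(x;m,\theta)$ maps $J$ onto $J$ for all $x,\theta$.
\item The \emph{score} $\varphi=\partial_\theta f/\partial_mf$ satisfies $\varphi'>0$ (resp.\ $D^+\varphi>0$) on $S^\circ\times J\times\Theta$.
\end{enumerate}
The functions $f(\cdot;m,\theta)$ are the \emph{members} of the family, and its \emph{Stein weight} is
\[
\kappa(x;m,\theta)=\E\big[\partial_\theta f(X;m,\theta)\,\I_{\{X>x\}}\big].
\]
\end{definition}

The derivative in (iv) exists, because (i) allows $\partial_x$ to be exchanged with $\partial_m$ and $\partial_\theta$. A decreasing score is dealt with by reversing the parameter $\theta$. In the terminology of \cite{LS}, $\partial_\theta f=\partial_\theta(fg)/g$ is a parametric Stein operator and, in the continuous case, $-\kappa/g$ is the associated exchanging function.

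By (i) and (ii) we have $\E[\partial_\theta f(X;m,\theta)]=0$, so $\kappa$ tends to zero as $x\to\pm\infty$ and, in the continuous case, as $x\to a$ or $x\to b$. Moreover
\begin{equation}\label{eq:kappapos}
\kappa(x;m,\theta)>0\quad\text{for all }x\in S^\circ.
\end{equation}
Indeed, if $\varphi(x)\ge0$ then $\partial_\theta f>0$ to the right of $x$, and if $\varphi(x)<0$ then $\kappa=-\E[\partial_\theta f\,\I_{\{X\le x\}}]>0$.

\begin{definition}\label{def:adm}
A function $h:S\to J$ with $\E|h(X)|<\infty$ is \emph{admissible} if
\begin{enumerate}[(a)]
\item in the continuous case, $h\in C^1(S)$ and, for each $x\in S$, some member has the same value and the same derivative as $h$ at $x$;
\item in the discrete case, for each $x\in S^\circ$, some member agrees with $h$ at $x$ and at $x+1$.
\end{enumerate}
For $\theta\in\Theta$ we define $h_\theta:S\to J$ by the equation $f(x;h_\theta(x),\theta)=h(x)$.
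\end{definition}

Thus $h_{\theta_0}=h$, and $h$ is a member if and only if $h_\theta$ is constant for some $\theta$. By (iii),
\begin{equation}\label{eq:sign}
\sign\big(h(x)-f(x;c,\theta)\big)=\sign\big(h_\theta(x)-c\big)\quad\text{for all }c\in J.
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $h$ be admissible. For each $x\in S^\circ$ there is a unique $\vartheta(x)\in\Theta$ such that $h_\theta'(x)$ (resp.\ $D^+h_\theta(x)$) has the sign of $\vartheta(x)-\theta$ for all $\theta\in\Theta$. In the continuous case $(x,\theta)\mapsto h_\theta(x)$ is $C^1$ and $\vartheta$ is continuous.
\end{lemma}

The number $\vartheta(x)$ is the parameter of the member tangent to $h$ at $x$. We now describe three types of monotone family.

\subsection{Weights for additive families}\label{sec:additive}

Let $\varphi$ be any function with $\E[\varphi(X)]=0$ which is $C^1$ with $\varphi'>0$ (resp.\ which satisfies $D^+\varphi>0$). Take $J=\Theta=\R$, $\theta_0=0$ and $f(x;m,\theta)=m+\theta\varphi(x)$. Then
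\[
h_\theta=h-\theta\varphi,\qquad \frac{\kappa(x;m,\theta)}{g(x)}=w(x):=\frac{\E[\varphi(X)\I_{\{X>x\}}]}{g(x)}.
\]
Every integrable $h$, of class $C^1$ in the continuous case, is admissible, and $\vartheta=h'/\varphi'$ (resp.\ $\vartheta=D^+h/D^+\varphi$).

\subsection{Weights for likelihood ratio families}\label{sec:lr}

Let $g(\cdot;\theta)$, $\theta\in\Theta$, be positive densities on $S$ with $g(\cdot;\theta_0)=g$, and put $r_\theta=g(\cdot;\theta)/g$. Take $J=(0,\infty)$ and $f(x;m,\theta)=m\,r_\theta(x)$. Conditions (ii) and (iii) always hold. We speak of a \emph{regular model with an increasing score} if (i) holds and $\partial_\theta\log g(x;\theta)$ has a positive derivative (resp.\ difference) in $x$, which is (iv). Then
\[
h_\theta=\frac h{r_\theta},\qquad \frac{\kappa(x;m,\theta)}{g(x)}=m\,r_\theta(x)v(x;\theta),\qquad v(x;\theta):=\frac{\partial_\theta\mathrm P_\theta(X>x)}{g(x;\theta)}.
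\]
In the continuous case an integrable function $h=e^u$ of class $C^1$ is admissible if and only if, for each $x$, the equation $(\log r_\theta)'(x)=u'(x)$ has a solution $\theta$. This solution is $\vartheta(x)$.

If $0\in\Theta$ and $\E[e^{\theta X}]<\infty$ on $\Theta$, then the exponential tilts $r_\theta(x)=e^{\theta x}/\E[e^{\theta X}]$ form a regular model with an increasing score, with $\theta_0=0$. In this case $v(\cdot;\theta)$ is the Stein kernel
\[
\tau_\theta(x)=\frac{\E_\theta\big[(X-\E_\theta[X])\I_{\{X>x\}}\big]}{g(x;\theta)},
\]
and in the continuous case $\vartheta=u'$.

\subsection{Weights for the probit family}\label{sec:probit}

Let $g=\phi$ be the standard Gaussian density, $F$ its distribution function and $I=\phi\circ F^{-1}$. Take $J=(0,1)$, $\Theta=\R$, $\theta_0=0$ and
\[
f(x;m,\theta)=F(sz+\theta x),\qquad z=F^{-1}(m),\quad s=\sqrt{1+\theta^2}.
\]
This is a monotone family with score $(x+\theta z/s)\phi(z)/s$, and every $C^1$ function $h:\R\to(0,1)$ is admissible. Using $\phi(sz+\theta x)\phi(x)=\phi(z)\phi(sx+\theta z)$ to compute $\kappa$, we find
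\begin{equation}\label{eq:probit}
\frac{\kappa(x;m,\theta)}{\phi(x)}=\frac{I(f(x;m,\theta))}{s^2},\qquad h_\theta'=\frac{I(h_\theta)}{s\,I(h)}\big(h'-\theta I(h)\big).
\end{equation}

\section{$\Phi$-entropy bounds}\label{sec:bounds}

Fix a monotone family $f$ and a convex function $\Phi\in C^2(J)$. If $h:S\to J$ is integrable, then $\Ent_\Phi[h(X)]$ is well defined in $[0,\infty]$. Inside long expectations we omit the argument $X$.

\subsection{The continuous case}\label{sec:cont}

For an admissible $h$ put
\begin{equation}\label{eq:Lambda}
\lambda_th(x)=\Phi''(h_t(x))\,h_t'(x)\,\frac{\kappa(x;h_t(x),t)}{g(x)},\qquad \Lambda_\theta h(x)=\int_{\theta_0}^\theta\lambda_th(x)\,dt.
\end{equation}
These quantities depend on $h$ only through $h(x)$ and $h'(x)$. By \eqref{eq:kappapos} and Lemma~\ref{lem:tangent},
\begin{equation}\label{eq:max}
\max_{\theta\in\Theta}\Lambda_\theta h(x)=\Lambda_{\vartheta(x)}h(x)=\left|\int_{\theta_0}^{\vartheta(x)}|\lambda_th(x)|\,dt\right|.
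\end{equation}
Let $\Theta_h$ be the set of $\theta\in\Theta$ for which $\int_{\theta_0}^\theta\E|\lambda_th(X)|\,dt$ is finite. Our main result is the following.

\begin{theorem}[Parametric $\Phi$-entropy bounds]\label{theo:main}
In the continuous case, let $f$ be a monotone family for $g$, let $\Phi\in C^2(J)$ be convex and let $h$ be admissible.
\begin{enumerate}[(1)]
\item For every $\theta\in\Theta_h$,
\begin{equation}\label{eq:lower}
\Ent_\Phi[h(X)]\ge\E[\Lambda_\theta h(X)].
\end{equation}
\item With no further integrability condition,
\begin{equation}\label{eq:upper}
\Ent_\Phi[h(X)]\le\E\Big[\max_{\theta\in\Theta}\Lambda_\theta h(X)\Big].
\end{equation}
\item If $h=f(\cdot;m,\theta)$, then \eqref{eq:lower}, for this $\theta$, and \eqref{eq:upper} are equalities in $[0,\infty]$.
\item If $\Phi$ is strictly convex and $\Ent_\Phi[h(X)]<\infty$, then equality in \eqref{eq:lower} for some $\theta\in\Theta_h$, or in \eqref{eq:upper}, implies that $h$ is a member of the family.
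\end{enumerate}
\end{theorem}

\begin{remark}
We do not assume that $1/\Phi''$ is concave, which is the usual hypothesis in the theory of $\Phi$-Sobolev inequalities \cite{Ch04}. Also, as in \cite{LS}, the lower bound does not need a monotone score. Its proof uses only conditions (i)--(iii) and the fact that $h$ is $C^1$ and integrable.
\end{remark}

The formula \eqref{eq:Lambda} is forced by the cases of equality. Let $\mathcal J$ be the set of all triples $(x,f(x;m,\theta),f'(x;m,\theta))$, which is open (see the proof of Lemma~\ref{lem:tangent}). Write \eqref{eq:max} as $L(x,h(x),h'(x))$ with $L:\mathcal J\to[0,\infty)$.

\begin{theorem}[Uniqueness of the upper bound]\label{theo:unique}
In the setting of Theorem~\ref{theo:main}, suppose that $g$ is continuous on $S$ and that every member has finite $\Phi$-entropy. Let $\tilde L(x,y,p)$ be a nonnegative continuous function on $\mathcal J$ with continuous partial derivatives in $y$ and $p$. If
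\[
\Ent_\Phi[h(X)]\le\E[\tilde L(X,h(X),h'(X))]
\]
for all admissible $h$, with equality for all members, then $\tilde L=L$.
\end{theorem}

Substituting the weights of Sections~\ref{sec:additive} and \ref{sec:lr} in \eqref{eq:Lambda} and \eqref{eq:max} gives the following explicit bounds.

\begin{proposition}[Additive, likelihood ratio and exponential bounds]\label{prop:explicit}
Consider the continuous case.
\begin{enumerate}
\item {\rm (Additive bounds)} Let $\varphi$ and $w$ be as in Section~\ref{sec:additive}. For every convex $\Phi\in C^2(\R)$ and every integrable $h\in C^1(S)$,
\begin{equation}\label{eq:additive}
\Ent_\Phi[h(X)]\le\E\left[\frac{w\,h'^2}{\varphi'}\int_0^1(1-s)\,\Phi''\Big(h-s\frac{\varphi h'}{\varphi'}\Big)ds\right],
\end{equation}
with equality for $h=m+\theta\varphi$.
\item {\rm (Likelihood ratio bounds)} In a regular model with an increasing score, every admissible $h=e^u$ satisfies
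\begin{align}
\Ent[h(X)]&\le\E\left[h\int_{\theta_0}^{\vartheta(X)}(u-\log r_t)'\,v(X;t)\,dt\right],\label{eq:LSI}\\
\Var[h(X)]&\le2\,\E\left[h^2\int_{\theta_0}^{\vartheta(X)}(u-\log r_t)'\,\frac{v(X;t)}{r_t}\,dt\right],\label{eq:VarLR}
\end{align}
with equality for $h=m\,r_\theta$.
\item {\rm (Exponential bounds)} If $0\in\Theta$ and $\E[e^{tX}]<\infty$ on $\Theta$, then \eqref{eq:introLSI} holds for all $u\in C^1(S)$ with $u'(S)\subset\Theta$ and $\E[e^{u(X)}]<\infty$, with equality if $u$ is affine.
\end{enumerate}
There are no other cases of equality when the left-hand side is finite and, in the first item, $\Phi$ is strictly convex.
\end{proposition}

First take $\Phi(y)=y^2$ and an additive family. Then $\Lambda_\theta h=w(2\theta h'-\theta^2\varphi')$, and \eqref{eq:additive} is the upper bound in \eqref{eq:LS}. The case of equality $h=\varphi$ gives $\E[w\varphi']=\E[\varphi^2]$. If this quantity and $\E[w|h'|]$ are finite, maximizing \eqref{eq:lower} over $\theta$ gives the lower bound in \eqref{eq:LS}. Theorem~3.1 of \cite{LS} is written for an auxiliary density $g^\star$. When the score of $g^\star$ is $C^1$ with a nonvanishing derivative, that form is obtained by applying the above to $g^\star$.

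The same family serves for every other $\Phi$. For a standard Gaussian $X$, $\varphi(x)=x$ and $\Phi(y)=y^4$, we get
\[
\E[h(X)^4]-(\E[h(X)])^4\le\E\big[6h^2h'^2-4Xhh'^3+X^2h'^4\big].
\]
Like Chernoff's inequality, this is an equality for all affine $h$.

Even for the variance, nonlinear families give bounds that are not of the form \eqref{eq:LS}. In the Gaussian location model $v=1$, and \eqref{eq:VarLR} reads
\[
\Var[e^{u(X)}]\le2\,\E\left[e^{2u}\int_0^{u'}(u'-t)\,e^{-tX+t^2/2}\,dt\right].
\]
This is exact for all the functions $e^{\theta x}$ simultaneously, whereas Chernoff's bound exceeds their variance by a factor larger than $\theta^2$. By Theorem~\ref{theo:unique}, no valid bound $\E[\omega(X)h'(X)^2]$ with a continuous weight $\omega\ge0$ is exact for all of them. Each family gives a bound that is exact on its own members, and we do not claim that one family is best for every $h$.

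Next consider \eqref{eq:LSI} for a regular location model $g(x;\theta)=e^{-V(x-\theta)}$ on $\R$, with $\theta_0=0$, $V''>0$ and $V'(\R)=\R$. Again $v=1$, so $\Lambda_\theta h/h=\theta(u'-V')+V-V(\cdot-\theta)$. With $V^*$ the Legendre transform of $V$, maximizing over $\theta$ gives
\[
\Ent[e^{u(X)}]\le\E\big[e^u\{Xu'-V^*(V')+V^*(V'-u')\}\big].
\]
This is the one-dimensional case of Gentil's inequality \cite[Theorem~2.1]{Ge08}, and it is Gross's inequality for the Gaussian law. The bound \eqref{eq:LSI} itself needs neither log-concavity nor a group acting on the model.

For instance, take the Laplace density $g(x)=e^{-|x|}/2$ and its tilts, with $\Theta=(-1,1)$. Here
\[
\tau_t(x)=\frac{1/2+x_+}{1-t}+\frac{1/2+x_-}{1+t}.
\]
With $\psi(p)=p+(1-p)\log(1-p)$, inequality \eqref{eq:introLSI} becomes
\begin{equation}\label{eq:Laplace}
\Ent[e^{u(X)}]\le\E\Big[e^u\big\{(\tfrac12+X_+)\psi(u')+(\tfrac12+X_-)\psi(-u')\big\}\Big]\qquad(|u'|<1).
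\end{equation}
For comparison, Bobkov and Ledoux \cite{BL97} prove the bound $\frac2{1-c}\E[u'^2e^u]$ when $|u'|\le c<1$. Their integrand has the advantage of not depending on $x$. For $u(x)=\theta x$, after division by $\E[e^{\theta X}]$, their bound is $2\theta^2/(1-|\theta|)$, while \eqref{eq:Laplace} returns the exact value $2\theta^2/(1-\theta^2)+\log(1-\theta^2)$. For general laws, Saumard \cite{S19} bounds the entropy by $C\,\E[\tau_0^2u'^2e^u]$ under conditions on $\tau_0$ at the ends of the support, with a constant $C$ that depends on the law. Inequality \eqref{eq:introLSI} contains no unspecified constant and is attained.

Finally take the probit family and $\Phi=-I$, so that $\Phi''=1/I$. By \eqref{eq:probit},
\[
\lambda_th=\frac{h'-tI(h)}{(1+t^2)^{3/2}},\qquad\Lambda_\theta h=\frac{I(h)+\theta h'}{\sqrt{1+\theta^2}}-I(h).
\]
For $h:\R\to(0,1)$ of class $C^1$ with $\E|h'(X)|<\infty$, Theorem~\ref{theo:main} therefore gives
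\[
\sqrt{(\E[I(h)])^2+(\E[h'])^2}\le I(\E[h])\le\E\Big[\sqrt{I(h)^2+h'^2}\Big].
\]
These are Bobkov's inequality \cite{B97} and its reverse form \cite{BCF01}.

\subsection{The discrete case}\label{sec:disc}

For integer-valued $X$, the version of \cite{LS} to which we refer gives a lower variance bound only. Both of our bounds carry over. For $x\in S^\circ$ replace the first formula in \eqref{eq:Lambda} by
\begin{equation}\label{eq:lambdadisc}
\lambda_th(x)=\frac1{g(x)}\int_{h_t(x)}^{h_t(x+1)}\Phi''(c)\,\kappa(x;c,t)\,dc,
\end{equation}
and put $\lambda_th=0$ at the largest point of $S$, if there is one. Define $\Lambda_\theta h$ and $\Theta_h$ as before. Formula \eqref{eq:max} remains valid on $S^\circ$.

\begin{theorem}[Discrete $\Phi$-entropy bounds]\label{theo:disc}
In the discrete case, let $f$ be a monotone family for $g$, let $\Phi\in C^2(J)$ be convex and let $h$ be admissible. Then assertions (1)--(4) of Theorem~\ref{theo:main} hold with $\lambda_th$ given by \eqref{eq:lambdadisc}.
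\end{theorem}

For an additive family and $\Phi(y)=y^2$, the upper bound is $\E[w(D^+h)^2/D^+\varphi]$, which is known \cite{K85,ERS20}. For a likelihood ratio family and $\Phi(y)=y\log y$, we find
\[
\lambda_th(x)=v(x;t)\left(\frac{r_t(x)}{r_t(x+1)}h(x+1)-h(x)\right).
\]
In the Poisson model with mean $\theta$ we have $v=1$ and $r_t(x)/r_t(x+1)=\theta_0/t$. Hence
\[
\Ent[h(X)]\le\theta_0\,\E\left[h(X+1)\log\frac{h(X+1)}{h(X)}-D^+h(X)\right],
\]
which is Wu's inequality \cite{W00}.

Now take the negative binomial model $g(x;\theta)=\binom{x+\alpha-1}x(1-\theta)^\alpha\theta^x$, with $\alpha>0$ fixed and $\Theta=(0,1)$. Its geometric tails place it outside the curvature condition under which Johnson \cite{J17} extended Wu's inequality. Here $v(x;t)=(x+\alpha)/(1-t)$ and $\vartheta(x)=\theta_0h(x+1)/h(x)$. Put $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. For every positive integrable $h$ with $h(x+1)/h(x)<1/\theta_0$ for all $x$, we obtain
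\[
\Ent[h(X)]\le\E\left[(X+\alpha)\,h(X)\,d\Big(\theta_0\frac{h(X+1)}{h(X)},\theta_0\Big)\right].
\]
When the entropy is finite, equality holds if and only if $h$ is a geometric sequence.

\section{Proofs}\label{sec:proofs}

We use two classical results; see \cite{Fe69}. The first is the \emph{area formula}. If $\Psi$ is a $C^1$ map from an open subset of $\R^2$ to $\R^2$, and $\rho\ge0$ is a Borel function on that subset, then
\[
\int\rho\,|\det D\Psi|=\int_{\R^2}\sum_{z\in\Psi^{-1}(y)}\rho(z)\,dy,
\]
and the critical values of $\Psi$ form a null set. The second is \emph{Banach's indicatrix theorem}. If $U$ is locally absolutely continuous on an interval and takes the value $\ell$ at $N(\ell)$ points, then $\int_\R N(\ell)\,d\ell=\int|U'|$.

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $M(x,y,\theta)$ be the solution $m$ of $f(x;m,\theta)=y$, so that $h_\theta(x)=M(x,h(x),\theta)$. By the implicit function theorem $M$ is $C^1$ in $(y,\theta)$, and in $(x,y,\theta)$ in the continuous case. Moreover $\partial_\theta M=-\varphi(x;M,\theta)$.

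In the continuous case put $\sigma(x,y,\theta)=f'(x;M(x,y,\theta),\theta)$. Then $\sigma$ is continuous, $\sigma(x,y,\theta_0)=0$ and
\[
\partial_\theta\sigma=\partial_\theta f'-\varphi\,\partial_mf'=\varphi'\,\partial_mf>0.
\]
In particular $\mathcal J$ is open, since it consists of the $(x,y,p)$ such that $\sigma(x,y,\theta_1)<p<\sigma(x,y,\theta_2)$ for some $\theta_1,\theta_2$. Differentiating the equation that defines $h_\theta$ gives
\begin{equation}\label{eq:hprime}
h_\theta'(x)=\big(h'(x)-\sigma(x,h(x),\theta)\big)\,\partial_yM(x,h(x),\theta).
\end{equation}
The first factor is strictly decreasing in $\theta$ and has a zero by admissibility, and the second factor is positive. This yields $\vartheta(x)$. The sets $\{\vartheta>\theta\}=\{h_\theta'>0\}$ and $\{\vartheta<\theta\}=\{h_\theta'<0\}$ are open, so $\vartheta$ is continuous.

In the discrete case the function $\theta\mapsto D^+h_\theta(x)$ has a zero by admissibility. At any zero its derivative is $-D^+\varphi(x;m,\theta)<0$, where $m=h_\theta(x)=h_\theta(x+1)$. The zero is therefore unique, and the sign changes there from positive to negative.
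\end{proof}

The proofs of Theorems~\ref{theo:main} and \ref{theo:disc} share some notation. Put $\bar m=\E[h(X)]$ and
\begin{align*}
e(c,\theta)&=\E\big[(h(X)-f(X;c,\theta))_+\big]-(\bar m-c)_+,\\
U(x;c,\theta)&=\E\big[(h(X)-f(X;c,\theta))\I_{\{X>x\}}\big].
\end{align*}
The variable $h(X)-f(X;c,\theta)$ has mean $\bar m-c$. Hence $e(c,\theta)$ is the smaller of the expectations of its positive and negative parts, and in particular $e\ge0$. By (i), $e$ is continuous and $U$ is $C^1$ in $(c,\theta)$, with
\begin{equation}\label{eq:Utheta}
\partial_\theta U=-\kappa.
\end{equation}
Taylor's formula for $\Phi$ at $\bar m$, with integral remainder, and Tonelli's theorem give
\begin{equation}\label{eq:layer}
\Ent_\Phi[h(X)]=\int_J\Phi''(c)\,e(c,\theta_0)\,dc.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
(1) Let $\theta\in\Theta_h$. The area formula for $(x,t)\mapsto(h_t(x),t)$ gives
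\begin{equation}\label{eq:crossings}
\E[\Lambda_\theta h(X)]=\int_J\Phi''(c)\int_{\theta_0}^\theta\ \sum_{x:\,h_t(x)=c}\sign(h_t'(x))\,\kappa(x;c,t)\,dt\,dc,
\end{equation}
with absolute convergence. For almost every $(c,t)$ in the domain of integration with $\Phi''(c)>0$, the sum converges absolutely and $c$ is a regular value of $h_t$. Fix such a pair.

Each solution of $h_t(x)=c$ is then an endpoint of exactly one component of the open set $\{h_t>c\}$. It is a left endpoint if $h_t'(x)>0$ and a right endpoint if $h_t'(x)<0$. The integral of $g\,\partial_\theta f$ over a component $(x_1,x_2)$ is $\kappa(x_1)-\kappa(x_2)$, and $\kappa$ vanishes at $a$ and $b$. By \eqref{eq:sign}, the sum in \eqref{eq:crossings} therefore equals
\begin{equation}\label{eq:ederiv}
\E\big[\partial_\theta f(X;c,t)\,\I_{\{h(X)>f(X;c,t)\}}\big]=-\partial_te(c,t).
\end{equation}
The last equality follows from dominated convergence, because $\{h_t=c\}$ is countable and so has probability zero. Since $t\mapsto e(c,t)$ is locally Lipschitz, we conclude that
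\begin{equation}\label{eq:identity}
\E[\Lambda_\theta h(X)]=\int_J\Phi''(c)\big(e(c,\theta_0)-e(c,\theta)\big)\,dc.
\end{equation}
Now \eqref{eq:lower} follows from \eqref{eq:layer} and $e\ge0$.

\smallskip
\noindent(2) We proceed in three steps.

\emph{Step 1: the upper bound counts preimages.} Define $\Psi:S\times\Theta\to J\times\R$ by
\[
\Psi(x,\theta)=(c,\ell),\qquad c=h_\theta(x),\quad\ell=U(x;c,\theta).
\]
Let $(\tilde x,\tilde\theta)$ tend to $(x,\theta)$ and write $(\tilde c,\tilde\ell)$ for its image. Then
\[
\tilde\ell-U(x;\tilde c,\tilde\theta)=-\int_x^{\tilde x}\big(h(y)-f(y;\tilde c,\tilde\theta)\big)g(y)\,dy=o(|\tilde x-x|).
\]
Indeed, $h-f(\cdot;\tilde c,\tilde\theta)$ vanishes at $\tilde x$ and has a uniformly bounded derivative near $x$, while $\int_x^{\tilde x}g\to0$. Hence $\ell$ is differentiable and, by \eqref{eq:Utheta}, $d\ell=\partial_cU\,dc-\kappa\,d\theta$. The coefficients are continuous by (i). So $\Psi$ is $C^1$, and
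\[
\det D\Psi(x,\theta)=-\kappa(x;h_\theta(x),\theta)\,h_\theta'(x).
\]
Let $A=\{(x,\theta):(\theta-\theta_0)h_\theta'(x)\ge0\}$. By Lemma~\ref{lem:tangent}, this is the set where $\theta$ lies between $\theta_0$ and $\vartheta(x)$. From \eqref{eq:max} and the area formula,
\begin{align}
\E\Big[\max_\theta\Lambda_\theta h(X)\Big]&=\iint_A\Phi''(h_\theta(x))\,|\det D\Psi|\,dx\,d\theta\nonumber\\
&=\int_J\Phi''(c)\int_\R\#\big(A\cap\Psi^{-1}(c,\ell)\big)\,d\ell\,dc.\label{eq:count}
\end{align}

\emph{Step 2: each excursion produces a preimage.} The function $U(\cdot;c,\theta)$ is absolutely continuous, with derivative $(f(\cdot;c,\theta)-h)g$. By \eqref{eq:sign} this derivative has the sign of $c-h_\theta$. Consequently,
\begin{equation}\label{eq:localmax}
U(\cdot;c,\theta)\text{ has a local maximum at }x\ \Longrightarrow\ h_\theta(x)=c\text{ and }h_\theta'(x)\ge0.
\end{equation}
At a local minimum we have likewise $h_\theta(x)=c$ and $h_\theta'(x)\le0$.

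Let $\theta>\theta_0$ and $(c,\ell)=\Psi(x,\theta)$. By \eqref{eq:kappapos} and \eqref{eq:Utheta}, $x$ belongs to the open set $\{U(\cdot;c,\theta_0)>\ell\}$. We call $(x,\theta)$ a \emph{contact point} if $U(\cdot;c,\theta)\le\ell$ on the component of this set that contains $x$. For $\theta<\theta_0$ we use the same definition with both inequalities reversed. By \eqref{eq:localmax} and its counterpart for minima, all contact points belong to $A$.

Now fix $(c,\ell)$, and let $x_1<x_2$ be consecutive solutions in $S$ of $U(x;c,\theta_0)=\ell$. We claim that $\Psi^{-1}(c,\ell)$ contains a contact point $(x,\theta)$ with $x_1<x<x_2$.

Suppose first that $U(\cdot;c,\theta_0)>\ell$ on $(x_1,x_2)$. For $\theta>\theta_0$ we have $U(x_i;c,\theta)<\ell$, $i=1,2$. Since $\vartheta$ is continuous and $\Theta$ is open, there is $\theta_1\in\Theta$ larger than both $\theta_0$ and $\max_{[x_1,x_2]}\vartheta$. Then $h_{\theta_1}'<0$ on $[x_1,x_2]$. By \eqref{eq:localmax}, the maximum of $U(\cdot;c,\theta_1)$ over this interval is attained at an endpoint. Thus the continuous function
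\[
\theta\mapsto\max_{[x_1,x_2]}U(\cdot;c,\theta)
\]
is larger than $\ell$ at $\theta_0$ and smaller than $\ell$ at $\theta_1$. It equals $\ell$ at some $\theta\in(\theta_0,\theta_1)$, and the maximum is then attained at an interior point $x$. By \eqref{eq:localmax}, $\Psi(x,\theta)=(c,\ell)$, and $(x,\theta)$ is a contact point.

If instead $U(\cdot;c,\theta_0)<\ell$ on $(x_1,x_2)$, the same argument applies with minima in place of maxima and with $\theta_1$ smaller than both $\theta_0$ and $\min_{[x_1,x_2]}\vartheta$. This proves the claim.

\emph{Step 3: counting the excursions.} Let $N(c,\ell)$ be the number of solutions in $S$ of $U(x;c,\theta_0)=\ell$. By Banach's theorem,
\[
\int_\R N(c,\ell)\,d\ell=\E|h(X)-c|<\infty.
\]
So $N(c,\ell)$ is finite for almost every $\ell$, and Step 2 then provides at least $(N(c,\ell)-1)_+$ contact points in $\Psi^{-1}(c,\ell)$.

The set $\{\ell:N(c,\ell)\ge1\}$ is the range of $U(\cdot;c,\theta_0)$. An increment of this function is, up to sign, the integral of $(h-c)g$ over an interval. The range therefore has length at most $\max\{\E[(h-c)_+],\E[(h-c)_-]\}$, and
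\begin{equation}\label{eq:excursions}
\int_\R(N(c,\ell)-1)_+\,d\ell\ge\E|h-c|-\max\{\E[(h-c)_+],\E[(h-c)_-]\}=e(c,\theta_0).
\end{equation}
Combining \eqref{eq:count}, \eqref{eq:excursions} and \eqref{eq:layer} proves \eqref{eq:upper}.

Only contact points were counted. So if $O\subset A$ is open and contains no contact point, the same argument applied to $A\setminus O$ gives
\begin{equation}\label{eq:extra}
\E\Big[\max_\theta\Lambda_\theta h(X)\Big]\ge\Ent_\Phi[h(X)]+\iint_O\Phi''(h_\theta(x))\,|\det D\Psi|\,dx\,d\theta.
\end{equation}

\smallskip
\noindent(3) Let $h=f(\cdot;m,\theta)$. Then $\vartheta\equiv\theta$, so the right-hand sides of \eqref{eq:lower} and \eqref{eq:upper} coincide. For $t$ strictly between $\theta_0$ and $\theta$, the derivative $h_t'$ has the sign of $\theta-\theta_0$ on all of $S$. The sum in \eqref{eq:crossings} thus has at most one term, of fixed sign, and \eqref{eq:crossings}--\eqref{eq:identity} hold in $[0,\infty]$ by Tonelli's theorem. By (iii), $h-f(\cdot;c,\theta)$ has constant sign for every $c$. Hence $e(c,\theta)=0$, and \eqref{eq:identity} reduces to \eqref{eq:layer}.

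\smallskip
\noindent(4) Strict convexity means that $\Phi''>0$ on a dense open subset of $J$. If equality holds in \eqref{eq:lower}, then \eqref{eq:layer}, \eqref{eq:identity} and the continuity of $e$ give $e(c,\theta)=0$ for all $c$. Since $2e(\bar m,\theta)=\E|h(X)-f(X;\bar m,\theta)|$, it follows that $h=f(\cdot;\bar m,\theta)$.

It remains to show that \eqref{eq:upper} is strict if $h$ is not a member. In that case $\vartheta$ is not constant, and we choose $\theta\ne\theta_0$ strictly between two of its values. Then $h_\theta'$ takes both signs, so $h_\theta$ is not monotone. Hence there is an interval $[x_1,x_2]\subset S$ on which the maximum or the minimum of $h_\theta$ is attained at neither endpoint. Call this extreme value $c$.

Consider the first and the last point of $[x_1,x_2]$ where $h_\theta=c$. By the mean value theorem, one of them, say $x_0$, is a limit of points $x$ with $(\theta-\theta_0)h_\theta'(x)>0$. Put $\ell=U(x_0;c,\theta)$. The function $c-h_\theta$ does not change sign on $[x_1,x_2]$ and is nonzero near both endpoints. So $U(\cdot;c,\theta)$ is monotone on $[x_1,x_2]$, and its values at $x_1$ and $x_2$ lie strictly on opposite sides of $\ell$.

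Suppose that $\theta>\theta_0$, and let $x_*\in\{x_1,x_2\}$ be the endpoint with the larger value. Then
\begin{equation}\label{eq:nocontact}
U(x_*;c,\theta)>\ell,\qquad U(\cdot;c,\theta_0)>\ell\ \text{ on the closed segment from $x_0$ to $x_*$},
\end{equation}
the second inequality because $U(\cdot;c,\theta_0)>U(\cdot;c,\theta)\ge\ell$ on that segment. Thus $(x_0,\theta)$ is not a contact point. By continuity and compactness, \eqref{eq:nocontact} persists when $(x_0,\theta)$ is replaced by a nearby point and $(c,\ell)$ by the image of that point. So an open neighbourhood of $(x_0,\theta)$ contains no contact point. For $\theta<\theta_0$ we reach the same conclusion by using the other endpoint and reversing the inequalities.

Let $O$ be the set of points $(x,t)$ of this neighbourhood with $(t-\theta_0)h_t'(x)>0$. It is open, and it is nonempty by the choice of $x_0$. On $O$ the Jacobian does not vanish, and the values $h_t(x)$ cover an open interval. The integral in \eqref{eq:extra} is therefore positive.
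\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:unique}]
Constants are members and have zero entropy. Since $\tilde L$ is continuous and nonnegative, it follows that
\begin{equation}\label{eq:normal}
\tilde L(x,y,0)=\partial_p\tilde L(x,y,0)=0.
\end{equation}

Write $z=(m,\theta)$ and $f_z=f(\cdot;m,\theta)$. Fix $x_1<x_2$ in $S$, and a nondecreasing $C^1$ function $\chi$ equal to $0$ to the left of $x_1$ and to $1$ to the right of $x_2$. Because $\mathcal J$ is open, the function $h=f_z+\chi(f_\zeta-f_z)$ is admissible when $z$ and $\zeta$ lie in a small enough neighbourhood of any given point. Its deficit can be written as
\[
\E[\tilde L(X,h,h')]-\Ent_\Phi[h(X)]=B_1(z)+B_2(\zeta)+C(z,\zeta).
\]
Here $B_1$ and $B_2$ are the integrals of $(\tilde L(x,h,h')-\Phi(h))g$ over $(a,x_1)$ and $(x_2,b)$. They are finite because members have finite entropy and give equality. The remaining term
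\[
C(z,\zeta)=\int_{x_1}^{x_2}\big(\tilde L(x,h,h')-\Phi(h)\big)g\,dx+\Phi(\E[h(X)])
\]
is $C^1$. The deficit is nonnegative and vanishes when $\zeta=z$. Applying this to $(z,\zeta)$ and to $(\zeta,z)$ gives
\[
C(z,z)-C(z,\zeta)\le B_2(\zeta)-B_2(z)\le C(\zeta,z)-C(\zeta,\zeta).
\]
Hence $B_2$ is differentiable, and $-dB_2(z)$ is the differential of $C(z,\cdot)$ at $z$. With $d$ acting on the variable $z$, this is the continuous one-form
\[
\int_{x_1}^{x_2}\Big[\chi'\,\partial_p\tilde L\,df_z+\chi\big\{(\partial_y\tilde L-\Phi'(f_z))\,df_z+\partial_p\tilde L\,df_z'\big\}\Big]g\,dx+\Phi'(m)\,\E[\chi(X)\,df_z(X)].
\]
Its integral along any closed piecewise $C^1$ curve in $J\times\Theta$ is zero.

Let $[x_1,x_2]$ shrink to a point $x$. Since $g$ is continuous, the form converges locally uniformly to
\[
\beta=g(x)\,\partial_p\tilde L(x,f_z(x),f_z'(x))\,df_z(x)+\Phi'(m)\,dW,\qquad W(z)=\E[f_z(X)\I_{\{X>x\}}].
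\]
So $\beta$ also has zero integral along closed curves. Fix $m_0\in J$ and put
\[
Q(m,\theta)=\Phi'(m)W(m,\theta)-\int_{m_0}^m\Phi''(c)W(c,\theta)\,dc.
\]
We use $y=f_z(x)$ and $\theta$ as coordinates on $J\times\Theta$, with $M$ and $\sigma$ as in the proof of Lemma~\ref{lem:tangent}. Since $\partial_\theta W=\kappa$,
\[
\beta-dQ=g(x)\,\partial_p\tilde L(x,y,\sigma(x,y,\theta))\,dy+\left(\int_{m_0}^{M(x,y,\theta)}\Phi''(c)\kappa(x;c,\theta)\,dc\right)d\theta.
\]
Integrate this form around the rectangle with opposite corners $(y_0,\theta_0)$ and $(y,\theta)$, use \eqref{eq:normal}, and differentiate in $y$. The result is
\[
\partial_p\tilde L(x,y,\sigma(x,y,\theta))=\int_{\theta_0}^\theta\rho(t)\,dt,\qquad\rho(t)=\frac{\Phi''(M)\,\kappa(x;M,t)\,\partial_yM}{g(x)},
\]
where $M=M(x,y,t)$. Recall that $\sigma(x,y,\cdot)$ is continuous, strictly increasing and zero at $\theta_0$. Integrating in the third variable from $0$ to $p=\sigma(x,y,\theta)$, and using \eqref{eq:normal} and Fubini's theorem, we get
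\[
\tilde L(x,y,p)=\int_{\theta_0}^\theta\big(p-\sigma(x,y,t)\big)\rho(t)\,dt.
\]
By \eqref{eq:hprime}, \eqref{eq:Lambda} and \eqref{eq:max}, the right-hand side is $L(x,y,p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:disc}]
We regard $U$ and $\kappa$ as functions of $x\in\Z$. Outside $S^\circ$ we have $\kappa=0$, and $U$ equals $\bar m-c$ to the left of $S^\circ$ and $0$ to the right.

\smallskip
\noindent(1) and (3). By \eqref{eq:lambdadisc},
\[
\E[\Lambda_\theta h(X)]=\int_J\Phi''(c)\int_{\theta_0}^\theta\sum_{x\in S^\circ}\kappa(x;c,t)\big(\I_{\{h_t(x+1)>c\}}-\I_{\{h_t(x)>c\}}\big)\,dt\,dc.
\]
The interchange is justified by Fubini's theorem in case (1) and by Tonelli's theorem in case (3). We have $\kappa(x-1)-\kappa(x)=g(x)\partial_\theta f(x)$ on $S$, and $\kappa\to0$ at $\pm\infty$. Summation by parts therefore turns the sum into the left-hand side of \eqref{eq:ederiv}. Equation \eqref{eq:ederiv} holds whenever $c$ is not a value of $h_t$, hence for almost every $(c,t)$. This gives \eqref{eq:identity}. Assertions (1) and (3), and the part of (4) about the lower bound, follow from it as in the continuous case.

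\smallskip
\noindent(2) Let $A$ be the set of triples $(x,c,\theta)\in S^\circ\times J\times\Theta$ such that either
\[
\theta>\theta_0\text{ and }h_\theta(x)\le c\le h_\theta(x+1),\qquad\text{or}\qquad\theta<\theta_0\text{ and }h_\theta(x)\ge c\ge h_\theta(x+1).
\]
By \eqref{eq:max}, Lemma~\ref{lem:tangent} and the substitution $\ell=U(x;c,\theta)$ for fixed $(x,c)$,
\begin{equation}\label{eq:countdisc}
\E\Big[\max_\theta\Lambda_\theta h(X)\Big]=\sum_{x\in S^\circ}\iint\I_A\,\Phi''(c)\,\kappa(x;c,\theta)\,d\theta\,dc=\int_J\Phi''(c)\int_\R n(c,\ell)\,d\ell\,dc,
\end{equation}
where $n(c,\ell)$ is the number of pairs $(x,\theta)$ with $(x,c,\theta)\in A$ and $U(x;c,\theta)=\ell$.

For $x\in S$, the increment $U(x;c,\theta)-U(x-1;c,\theta)=(f(x;c,\theta)-h(x))g(x)$ has the sign of $c-h_\theta(x)$. So if $x\in S^\circ$ and $U(\cdot;c,\theta)$ is at least as large at $x$ as at $x\pm1$, then
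\begin{equation}\label{eq:localmaxdisc}
h_\theta(x)\le c\le h_\theta(x+1).
\end{equation}
The reverse inequalities hold at a local minimum.

A \emph{run} of a subset of $\Z$ is a maximal interval of integers contained in it. For $x\in S^\circ$, $\theta>\theta_0$ and $\ell=U(x;c,\theta)$, we call $(x,c,\theta)$ a contact point if $U(\cdot;c,\theta)\le\ell$ on the run of $\{U(\cdot;c,\theta_0)>\ell\}$ that contains $x$. For $\theta<\theta_0$ we reverse both inequalities.

Fix $c$, and let $\ell$ avoid the countably many values of $U(\cdot;c,\theta_0)$. Let $N(c,\ell)$ be the number of sign changes of $U(\cdot;c,\theta_0)-\ell$ on $\Z$. Summing the absolute increments gives $\int N(c,\ell)\,d\ell=\E|h(X)-c|$. Also, $N(c,\ell)\ge1$ only if $\ell$ lies between the infimum and the supremum of $U(\cdot;c,\theta_0)$. Hence \eqref{eq:excursions} holds again. When $N(c,\ell)$ is finite there are $(N(c,\ell)-1)_+$ finite runs of constant sign, and they lie in $S^\circ$.

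Let $R$ be such a run, with positive sign. At the two integers adjacent to $R$ we have $U(\cdot;c,\theta)<\ell$ for all $\theta\ge\theta_0$. Choose $\theta_1\in\Theta$ larger than both $\theta_0$ and $\max_R\vartheta$. Then \eqref{eq:localmaxdisc} fails at $\theta_1$ for every $x\in R$, which forces $\max_RU(\cdot;c,\theta_1)<\ell$. By continuity, $\max_RU(\cdot;c,\theta)=\ell$ for some $\theta\in(\theta_0,\theta_1)$. A maximizer $x\in R$ gives a contact point, which belongs to $A$ by \eqref{eq:localmaxdisc}. Runs with negative sign are treated in the same way, with minima and $\theta<\theta_0$. Thus at least $(N(c,\ell)-1)_+$ of the pairs counted by $n(c,\ell)$ are contact points. Now \eqref{eq:upper} follows from \eqref{eq:countdisc}, \eqref{eq:excursions} and \eqref{eq:layer}.

\smallskip
\noindent(4) Suppose that $h$ is not a member. Then $\vartheta(k-1)\ne\vartheta(k)$ for some $k$ with $k-1,k\in S^\circ$. Choose $\theta\ne\theta_0$ strictly between these two values, so that $h_\theta$ has a strict local extremum at $k$. Put $c=h_\theta(k)$. Then $U(\cdot;c,\theta)$ takes a common value $\ell$ at $k-1$ and $k$, and its values at $k-2$ and $k+1$ lie strictly on opposite sides of $\ell$.

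Let $x_0\in\{k-1,k\}$ be the point where $(\theta-\theta_0)D^+h_\theta(x_0)>0$. If $\theta>\theta_0$, then \eqref{eq:nocontact} holds on the integers for one of the points $x_*\in\{k-2,k+1\}$. If $\theta<\theta_0$, it holds with the inequalities reversed. These finitely many strict inequalities persist when $(c,\theta)$ is replaced by a nearby pair $(\tilde c,\tilde\theta)$ and $\ell$ by $U(x_0;\tilde c,\tilde\theta)$. So no such triple $(x_0,\tilde c,\tilde\theta)$ is a contact point.

The nearby pairs for which $\tilde c$ lies strictly between $h_{\tilde\theta}(x_0)$ and $h_{\tilde\theta}(x_0+1)$ form a nonempty open set, and the corresponding triples belong to $A$. By strict convexity of $\Phi$ they make a positive contribution to \eqref{eq:countdisc}. This contribution was not used in the proof of (2), so \eqref{eq:upper} is strict.
\end{proof}

\end{document}
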